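\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EIF}{\mathit{EIF}_{\psi}}

\title{The efficient influence function for an intention-to-treat effect generalized from historical trials:\\
\Large A short proof from an exact identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: An active-controlled trial has no placebo arm, so the effect of the active control against placebo has to be learned from other studies. \citet{he2024} identify the intention-to-treat (ITT) effect by combining a treatment effect from one historical trial, compliance from a second, and the covariate distribution of the target trial. Their main theorem gives the efficient influence function and the efficiency bound for this functional. In this article, we give a short proof of that theorem. One conditional expectation shows that the change in the functional between two distributions is exactly the change in the mean of a sum of three weighted residuals. The theorem then follows from continuity of the weights. The proof differentiates no nuisance function, decomposes no score, and has no second-order remainder. It allows arbitrary covariates and unbounded outcomes, and it needs no uniform lower bound on overlap or instrument strength.

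\section{Introduction}

\subsection{Active-controlled trials; the generalized intention-to-treat effect}

The HPTN 084 study randomized women to injectable cabotegravir or to daily oral TDF/FTC for HIV prevention \citep{delany2022}. Since neither arm received placebo alone, the study does not by itself show how many infections either regimen prevents. Earlier placebo-controlled trials of TDF/FTC are informative, but their participants differed from those of HPTN 084 both in baseline characteristics and in adherence.

\citet{he2024} address this by writing the conditional ITT effect as a conditional average treatment effect times a conditional compliance term. Under their causal assumptions, the first factor is a Wald ratio in one historical trial and the second is a contrast between the arms of another. Averaging the product over the target population gives a functional $\psi$ that involves six regression functions. Their Theorem 1 gives the efficient influence function (EIF) of $\psi$ in the nonparametric model, on which their efficient estimator is built.

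\subsection{Existing approaches; related literature; limitations}

The closest earlier result is Theorem 5 of \citet{wang2018}, which gives the EIF of the average Wald ratio in a single population. There are three established routes to results of this kind. The main text of \citet{he2024} states their theorem without proof and we have not seen their supplement, so our comparison is with these routes.

The first is the classical score calculation \citep{bickel1993,newey1994,hahn1998}. For $\psi$, one factors the likelihood and differentiates the six regressions and the target covariate distribution along a submodel. One then applies the product and quotient rules under the integral and rewrites each resulting term as a covariance with the full score.

The second perturbs the distribution toward a point mass, or treats the data as discrete and applies differentiation rules \citep{ichimura2022,hines2022,kennedy2022,balkus2026}. This finds the formula quickly. With continuous covariates, however, a proof needs a further step, such as a smoothing argument or a von Mises expansion whose remainder is shown to be of second order.

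The third invokes a general theorem. \citet{luedtke2024} develops a chain rule for Hilbert-valued parameters, and \citet{chen2026} derive pathwise differentiability from Neyman orthogonality. These results apply far more widely than our argument, but they take differentiability of the constituent maps as an input. All three routes thus study how the nuisance functions move to first order.

\subsection{Our contribution}

We replace that step by an algebraic identity. For two distributions $P$ and $Q$, we exhibit a function $F_Q$, made of residuals computed at $P$ and weights computed at $Q$, such that
\[
Q(S=t)\,\{\psi(Q)-\psi(P)\}=\int F_Q\,d(Q-P),
\]
where $S=t$ denotes membership in the target trial. When $dQ=(1+\eps g)\,dP$, the right side is exactly $\eps\,\E_P[F_Q\,g]$. The difference quotient is therefore already an inner product with the score $g$, and it remains only to let $F_Q$ tend to $F_P$.

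The ingredients are familiar. The outcome residual is that of g-estimation \citep{robins1994}, and \citet{wang2018} compute its contrast between arms when proving multiple robustness. Exact identities are well known for linear functionals of a regression (\citealp{chernozhukov2022}; \citealp[Section 2.3]{balkus2026}) and for parameters with the mixed bias property \citep{rotnitzky2021}. Working with a dense set of bounded scores is also standard; see, e.g., \citet{chen2026}. What we add is a choice of weights that makes the first-order identity exact for $\psi$, despite the ratio and the product in its definition, and the resulting proof. The theorem itself is due to \citet{he2024}.

\section{Notation and framework}

\subsection{Observed data; estimand}

Let $O=(\X,S,Z,D,Y)$ have distribution $P$. The covariates $\X$ take values in an arbitrary measurable space, and $S\in\{h_1,h_2,t\}$ labels the two historical trials and the target trial. The assignment $Z\in\{0,1\}$ and the treatment received $D\in\{0,1\}$ are recorded in both historical trials. The real-valued outcome $Y$ is recorded in $h_1$. Unrecorded coordinates are set to zero. For each distribution we fix a version of the conditional distribution of $(S,Z,D,Y)$ given $\X$ and compute all conditional quantities from it. We write $f$ for probabilities and put $\kappa=f(S=t)$.

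For $V\in\{Y,D\}$, let
\[
\mu_{V,z}(\X;s)=\E[V\mid \X,S=s,Z=z],\qquad
\delta^V(\X;s)=\mu_{V,1}(\X;s)-\mu_{V,0}(\X;s).
\]
Suppressing the argument $\X$, we abbreviate the two compliance terms and the Wald ratio as
\[
a=\delta^D(\X;h_1),\qquad b=\delta^D(\X;h_2),\qquad
\tau=\frac{\delta^Y(\X;h_1)}{\delta^D(\X;h_1)}.
\]
The target parameter is
\[
\psi=\E[\tau b\mid S=t],
\]
and we take this expectation to exist and be finite. A subscript $Q$, as in $\E_Q$, $\tau_Q$ or $\psi_Q$, means that a quantity is computed under $Q$. Quantities without it are computed under $P$.

\begin{assumption}[Well-defined estimand]\label{ass}
We have $\kappa>0$, and there is a measurable set $\mathcal X$ with $f(\X\in\mathcal X\mid S=t)=1$ such that, at every $\x\in\mathcal X$, $\E[|Y|\mid\X=\x]$ is finite and the five numbers
\begin{equation}\label{eq:den}
|a(\x)|,\qquad f(S=h_j,Z=z\mid\X=\x)\quad(j=1,2;\ z=0,1)
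\end{equation}
are positive.
\end{assumption}

Assumption \ref{ass} says only that the regressions and the ratio defining $\psi$ exist on the target population. It is therefore implicit in the statement of \citet{he2024}. The historical trials may also enroll participants outside $\mathcal X$, who receive weight zero. No causal assumption is needed below.

\subsection{Submodels; influence functions; the efficiency bound}

Let $L^2_0(P)$ be the space of square-integrable functions of $O$ with mean zero. A \emph{submodel with score} $g\in L^2_0(P)$ is a family $\{P_\eps\}$ with $P_0=P$ whose densities satisfy
\begin{equation}\label{eq:qmd}
(\sqrt{p_\eps}-\sqrt p)/\eps\longrightarrow g\sqrt p/2\quad\text{in }L^2\text{ as }\eps\to0.
\end{equation}
For bounded $g$, the family $dP_\eps=(1+\eps g)\,dP$ is such a submodel, because $\sqrt{1+\eps g}=1+\eps g/2+O(\eps^2)$ uniformly.

We use the definitions of \citet[Section 25.3]{vdv1998}. The parameter $\psi$ is \emph{pathwise differentiable} relative to a linear space $\mathcal G$ of scores if there is a $\varphi\in L^2_0(P)$ such that every $g\in\mathcal G$ is the score of a submodel with
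\begin{equation}\label{eq:path}
\lim_{\eps\to0}\frac{\psi_{P_\eps}-\psi}{\eps}=\E[\varphi g].
\end{equation}
The closure of $\mathcal G$ is the \emph{tangent space}, and the EIF is the unique such $\varphi$ in it. The \emph{efficiency bound} is the supremum of the Cram\'er--Rao bounds $(\E[\varphi g])^2/\E[g^2]$ over nonzero $g\in\mathcal G$. Once $\mathcal G$ is dense in $L^2_0(P)$, any larger family of submodels along which $\psi$ remains pathwise differentiable gives the same EIF and the same bound.

\section{The efficient influence function}

\subsection{Main result}

For $\X\in\mathcal X$, define the residuals
\begin{align*}
R_1&=Y-\mu_{Y,0}(\X;h_1)-\tau\{D-\mu_{D,0}(\X;h_1)\},\\
R_2&=D-\mu_{D,0}(\X;h_2)-bZ,
\end{align*}
and the weights
\[
w_j=\frac{(2Z-1)\,\one(S=h_j)}{f(Z\mid\X,S=h_j)}\,\frac{f(S=t\mid\X)}{f(S=h_j\mid\X)},\qquad j=1,2.
\]

\begin{theorem}[\citealp{he2024}, Theorem 1]\label{thm}
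Let $P$ satisfy Assumption \ref{ass}, and suppose that
\begin{equation}\label{eq:eif}
\EIF=\frac1\kappa\left\{w_1\frac{b}{a}R_1+w_2\,\tau R_2+\one(S=t)(\tau b-\psi)\right\},
\end{equation}
taken to be zero for $\X\notin\mathcal X$, is square integrable. In the nonparametric model, $\psi$ is pathwise differentiable at $P$ with tangent space $L^2_0(P)$, its efficient influence function is $\EIF$, and the efficiency bound is $\E[\EIF^2]$.
\end{theorem}

Writing out the abbreviations turns the three terms of \eqref{eq:eif} into the three lines of the original formula. Square integrability is part of the definition of an influence function, so it is not an added restriction.

\subsection{An exact identity}

Let $Q$ be another distribution satisfying Assumption \ref{ass} with the same set $\mathcal X$. Define
\[
F_Q=w_{1,Q}\frac{b_Q}{a_Q}R_1+w_{2,Q}\,\tau R_2+\one(S=t)(\tau b-\psi)
\]
for $\X\in\mathcal X$, and $F_Q=0$ otherwise. Thus $F_P=\kappa\,\EIF$, and $F_Q$ depends on $Q$ only through the finitely many conditional probabilities of $(S,Z,D)$ given $\X$.

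\begin{lemma}[Exact identity]\label{lem}
If $F_Q$ is integrable under $P$ and $Q$, then $\psi_Q$ exists and
\[
\E[F_Q]=0,\qquad \E_Q[F_Q]=\kappa_Q(\psi_Q-\psi).
\]
\end{lemma}

\begin{proof}
Under $P$, we have $\E[R_1\mid\X,S=h_1,Z]=Z\{\delta^Y(\X;h_1)-\tau a\}=0$ and $\E[R_2\mid\X,S=h_2,Z]=0$. Hence $\E[F_Q\mid\X,S,Z]=\one(S=t)(\tau b-\psi)$, which has mean zero.

Under $Q$, the definition of the weights gives
\[
\E_Q[w_{j,Q}R_j\mid\X]=f_Q(S=t\mid\X)\bigl\{\E_Q[R_j\mid\X,S=h_j,Z=1]-\E_Q[R_j\mid\X,S=h_j,Z=0]\bigr\}.
\]
Terms of $R_j$ that depend on $\X$ alone cancel in the braces, leaving $a_Q(\tau_Q-\tau)$ for $j=1$ and $b_Q-b$ for $j=2$. Therefore, on $\mathcal X$,
\begin{equation}\label{eq:tel}
\begin{split}
\E_Q[F_Q\mid\X]&=f_Q(S=t\mid\X)\bigl\{b_Q(\tau_Q-\tau)+\tau(b_Q-b)+\tau b-\psi\bigr\}\\
&=f_Q(S=t\mid\X)\,(\tau_Qb_Q-\psi).
\end{split}
\end{equation}
The left side is $Q$-integrable, so $\psi_Q$ exists. Taking expectations finishes the proof.
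\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

We perturb $P$ only where the denominators are not too small. Let $B_k$ be the set of $\x\in\mathcal X$ at which one of the numbers \eqref{eq:den} is below $1/k$ or $\E[|Y|\mid\X=\x]>k$. By Assumption \ref{ass}, $B_k$ decreases to the empty set. Let $\mathcal G$ be the linear space of bounded mean-zero functions that are constant on $\{\X\in B_k\}$ for some $k$. It is dense in $L^2_0(P)$, since any $u\in L^2_0(P)$ is the limit of the truncations $u\,\one(|u|\le k,\ \X\notin B_k)$ after centering.

Fix $g\in\mathcal G$ and a corresponding $k$, and let $dQ=(1+\eps g)\,dP$ with $|\eps|$ small. Passing from $P$ to $Q$ multiplies the conditional distribution given $\X$ by
\[
\frac{1+\eps g}{1+\eps\,\E[g\mid\X]}.
\]
On $B_k$ this factor is $1$, so $F_Q=F_P$ there. On $\mathcal X\setminus B_k$ it is $1+O(\eps)$ uniformly, so the numbers \eqref{eq:den} stay above $1/(2k)$, and the coefficients $w_{1,Q}b_Q/a_Q$ and $w_{2,Q}$ change by $O(\eps)$ uniformly. On the same set, $|R_1|$ and $|\tau R_2|$ are at most a constant times $1+|Y|$, whose conditional mean is at most $1+k$. Thus $Q$ satisfies Assumption \ref{ass}, and
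\[
\E|F_Q-F_P|=O(\eps).
\]
In particular, $F_Q$ is integrable under $P$, and hence under $Q$. Since $g$ is bounded and $\kappa_Q\to\kappa$, Lemma \ref{lem} gives
\[
\frac{\psi_Q-\psi}{\eps}
=\frac{\E_Q[F_Q]-\E[F_Q]}{\eps\,\kappa_Q}
=\frac{\E[F_Q\,g]}{\kappa_Q}
\longrightarrow\frac{\E[F_P\,g]}{\kappa}=\E[\EIF\,g].
\]
This is \eqref{eq:path}. Lemma \ref{lem} with $Q=P$ shows that $\EIF$ has mean zero, so it lies in the tangent space $\overline{\mathcal G}=L^2_0(P)$ and is the efficient influence function. By the Cauchy--Schwarz inequality and density, the supremum of $(\E[\EIF\,g])^2/\E[g^2]$ is $\E[\EIF^2]$. \qed

\medskip
The sets $B_k$ serve only to avoid boundedness assumptions. If $Y$ is bounded and the numbers \eqref{eq:den} are bounded away from zero, then $B_k$ is empty for large $k$, and $\mathcal G$ consists of all bounded scores.

\subsection{Extension to arbitrary submodels}

Some authors require \eqref{eq:path} along every regular submodel, rather than along a family with dense scores. Regularity must then mean more than \eqref{eq:qmd}: Appendix B gives a submodel with score zero along which $\psi$ diverges. Lemma \ref{lem} yields this version of the result as well, under a local moment bound.

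\begin{proposition}[Arbitrary submodels]\label{prop}
In the setting of Theorem \ref{thm}, let $\{P_\eps\}$ be any submodel with score $g$ whose members satisfy Assumption \ref{ass} with the same set $\mathcal X$. If
\begin{equation}\label{eq:mom}
\limsup_{\eps\to0}\int F_{P_\eps}^2\,d(P+P_\eps)<\infty,
\end{equation}
then \eqref{eq:path} holds with $\varphi=\EIF$.
\end{proposition}

The proof is in Appendix A. The score may be unbounded, and the members of the submodel need not share a support. Condition \eqref{eq:mom} follows from the customary assumptions that, uniformly over $\eps$ and $\x\in\mathcal X$, the numbers \eqref{eq:den} are bounded away from zero and $\E_{P_\eps}[Y^2\mid\X=\x]$ is bounded. Indeed, $|F_{P_\eps}|$ is then at most a constant times $(1+|Y|)\one(\X\in\mathcal X)$.

\section{Discussion}

The proof does not require knowing the EIF in advance. Read from the last line to the first, \eqref{eq:tel} splits $\tau_Qb_Q-\psi$ into three parts. They account for a change in the treatment effect, a change in compliance, and a change in the target population, which are the three sources of heterogeneity discussed by \citet{he2024}. Each part is expressed through a residual in the one trial that is informative about it, and inverse probability weighting then produces $F_Q$.

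The identity is exact because the coefficient of $R_1$ contains $b_Q/a_Q$ rather than $b/a$. Its denominator cancels the factor $a_Q$ in the contrast of $R_1$, which removes the need for a quotient rule. Its numerator absorbs the cross term $(\tau_Q-\tau)(b_Q-b)$, which would otherwise appear in a remainder.

Like the original theorem, our result concerns the observed-data functional. Interpreting $\psi$ as an ITT effect still requires the causal assumptions of \citet{he2024}, and attaining the bound still requires conditions on the nuisance estimators.

\appendix

\section*{Appendix A: Proof of Proposition \ref{prop}}

We apply to Lemma \ref{lem} the classical argument for differentiating a mean under \eqref{eq:qmd} \citep{ibragimov1981,bickel1993}. Take any sequence $\eps\to0$ and a measure $\nu$ dominating $P$ and the corresponding $P_\eps$. Write $F_\eps=F_{P_\eps}$ and $r_\eps=\sqrt{p_\eps/p}$ on $\{p>0\}$. By Lemma \ref{lem},
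\begin{equation}\label{eq:root}
\kappa_{P_\eps}\frac{\psi_{P_\eps}-\psi}{\eps}
=\int F_\eps(\sqrt{p_\eps}+\sqrt p)\,\frac{\sqrt{p_\eps}-\sqrt p}{\eps}\,d\nu
=\tfrac12\,\E[F_\eps(1+r_\eps)g]+o(1).
\end{equation}
The second equality follows from \eqref{eq:qmd} and the Cauchy--Schwarz inequality, because \eqref{eq:mom} bounds $F_\eps(\sqrt{p_\eps}+\sqrt p)$ in $L^2(\nu)$.

By \eqref{eq:qmd}, $r_\eps\to1$ in $P$-probability and $\int|p_\eps-p|\,d\nu\to0$; in particular, $\kappa_{P_\eps}\to\kappa$. For an event $A$ determined by $(S,Z,D)$, put $q_\eps=P_\eps(A\mid\X)$ and $\sigma=\operatorname{sign}(q_\eps-q_0)$. Then
\[
\E|q_\eps-q_0|=\int\sigma\,(\one_A-q_\eps)\,(p_\eps-p)\,d\nu\le\int|p_\eps-p|\,d\nu\longrightarrow0.
\]
For a fixed observation, $F_\eps$ is a function of finitely many such probabilities, and it is continuous at their values under $P$. Hence $F_\eps(1+r_\eps)\to2F_P$ in $P$-probability. These variables are bounded in $L^2(P)$, so their products with the fixed $g\in L^2(P)$ are uniformly integrable. The right side of \eqref{eq:root} therefore tends to $\E[F_P\,g]=\kappa\,\E[\EIF\,g]$. \qed

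\section*{Appendix B: Some restriction on submodels is necessary}

Let $X$ be uniform on $(0,1)$, and let $S$ be uniform on its three values and independent of $X$. In each historical trial, let $Z$ be Bernoulli$(1/2)$ independently of $X$. Given $(X,S,Z)$, let $D$ and $Y$, where recorded, be independent Bernoulli$(1/4+Z/2)$ variables. Then $a=b=1/2$, $\tau=1$ and $\psi=1/2$.

Define $P_\eps$ by changing the success probability of $D$ to $1/4+\eps^4$ on $\{S=h_1,\ Z=1,\ X<|\eps|^3\}$. Every $P_\eps$ satisfies Assumption \ref{ass}. Since $\int(\sqrt{p_\eps}-\sqrt p)^2\,d\nu\le2|\eps|^3$, condition \eqref{eq:qmd} holds with $g=0$. However, $a_{P_\eps}=\eps^4$ on $\{X<|\eps|^3\}$, so
\[
\psi_{P_\eps}-\psi=|\eps|^3\left(\frac1{4\eps^4}-\frac12\right)\longrightarrow\infty.
\]
Thus no function $\varphi$ satisfies \eqref{eq:path} along all families obeying \eqref{eq:qmd}, even when the outcome is binary and $P$ has good overlap and a strong instrument.

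\begin{thebibliography}{}

\bibitem[Balkus et~al., 2026]{balkus2026}
Balkus, S.~V., Testa, C., and Hejazi, N.~S. (2026).
A Riesz representer perspective on targeted learning.
arXiv:2604.21721.

\bibitem[Bickel et~al., 1993]{bickel1993}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993).
{\em Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press.

\bibitem[Chen et~al., 2026]{chen2026}
Chen, Y., Kennedy, E.~H., and Balakrishnan, S. (2026).
On the equivalence between Neyman orthogonality and pathwise differentiability.
arXiv:2603.15817.

\bibitem[Chernozhukov et~al., 2022]{chernozhukov2022}
Chernozhukov, V., Newey, W.~K., and Singh, R. (2022).
Automatic debiased machine learning of causal and structural effects.
{\em Econometrica}, 90(3):967--1027.

\bibitem[Delany-Moretlwe et~al., 2022]{delany2022}
Delany-Moretlwe, S., Hughes, J.~P., Bock, P., et~al. (2022).
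Cabotegravir for the prevention of HIV-1 in women: results from HPTN 084, a phase 3, randomised clinical trial.
{\em The Lancet}, 399(10337):1779--1789.

\bibitem[Hahn, 1998]{hahn1998}
Hahn, J. (1998).
On the role of the propensity score in efficient semiparametric estimation of average treatment effects.
{\em Econometrica}, 66(2):315--331.

\bibitem[He et~al., 2024]{he2024}
He, Q., Gao, F., Dukes, O., Delany-Moretlwe, S., and Zhang, B. (2024).
Generalizing the intention-to-treat effect of an active control from historical placebo-controlled trials: A case study of the efficacy of daily oral TDF/FTC in the HPTN 084 study.
{\em Journal of the American Statistical Association}, 119:2478--2492.
We refer to the version at arXiv:2304.03476.

\bibitem[Hines et~al., 2022]{hines2022}
Hines, O., Dukes, O., Diaz-Ordaz, K., and Vansteelandt, S. (2022).
Demystifying statistical learning based on efficient influence functions.
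{\em The American Statistician}, 76(3):292--304.

\bibitem[Ibragimov and Has'minskii, 1981]{ibragimov1981}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981).
{\em Statistical Estimation: Asymptotic Theory}.
Springer.

\bibitem[Ichimura and Newey, 2022]{ichimura2022}
Ichimura, H. and Newey, W.~K. (2022).
The influence function of semiparametric estimators.
{\em Quantitative Economics}, 13(1):29--61.

\bibitem[Kennedy, 2022]{kennedy2022}
Kennedy, E.~H. (2022).
Semiparametric doubly robust targeted double machine learning: a review.
arXiv:2203.06469.

\bibitem[Luedtke, 2024]{luedtke2024}
Luedtke, A. (2024).
Simplifying debiased inference via automatic differentiation and probabilistic programming.
arXiv:2405.08675.

\bibitem[Newey, 1994]{newey1994}
Newey, W.~K. (1994).
The asymptotic variance of semiparametric estimators.
{\em Econometrica}, 62(6):1349--1382.

\bibitem[Robins, 1994]{robins1994}
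Robins, J.~M. (1994).
Correcting for non-compliance in randomized trials using structural nested mean models.
{\em Communications in Statistics: Theory and Methods}, 23(8):2379--2412.

\bibitem[Rotnitzky et~al., 2021]{rotnitzky2021}
Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021).
Characterization of parameters with a mixed bias property.
{\em Biometrika}, 108(1):231--238.

\bibitem[van~der Vaart, 1998]{vdv1998}
van~der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}.
Cambridge University Press.

\bibitem[Wang and Tchetgen~Tchetgen, 2018]{wang2018}
Wang, L. and Tchetgen~Tchetgen, E. (2018).
Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables.
{\em Journal of the Royal Statistical Society: Series B}, 80(3):531--550.

\end{thebibliography}

\end{document}
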